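# Tight Bounds for Pure Dynamic Programming of Railway Stations on Parallel Tracks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to place $k$ stations on $t$ parallel tracks so as to serve the largest demand among $n$ settlements. Kranakis, Penna, Schlude, Taylor and Widmayer solved two restricted two-track cases by dynamic programming, one of them in $O(n^6)$ time. We determine how far this method can go. For every fixed $t\ge2$, the unrestricted problem has a dynamic program with $O(kn^t\log n)$ operations. It is *pure*: it applies only $\max$ and $+$ to the demands. We prove that every pure program needs $\Omega(kn^{t-\varepsilon})$ operations in the worst case, for every $\varepsilon>0$ and every $k$ between a suitable constant and $n/2$. When a straight track must be chosen together with its stations, pure programs need $\Omega(n^{4-\varepsilon})$ operations for a suitable constant $k$. The lower bounds use no complexity assumption.

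**Keywords:** Station location, maximum coverage, dynamic programming, tropical circuits.

## 1 Models and Problems

A railway company that opens new stations wants them to be near as many people as possible. Kranakis et al. [11] solved several versions of this task by dynamic programming. Their running times rise sharply once a second track is present, even under extra assumptions on the input. We ask how much of this increase the method makes unavoidable. The problem, called MAX GAIN in [11], is the following.

**Input:** A set of $t$ horizontal segments (*tracks*), $n$ points $p$ (*settlements*) with integer demands $d_p\ge0$, a radius $R$, and an integer $k\le n$.

**Solution:** At most $k$ points (*stations*) on the tracks.

A station *serves* the settlements at distance at most $R$ from it. The goal is to maximize the total demand of the served settlements. A set of settlements is *servable* if some solution serves all of it. The *chord* of a settlement on a track is the set of points of that track that would serve it.

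**Variants.** Three variants from [11] will concern us.

- MAX GAIN INNER: there are two tracks, and all settlements lie between them.
- MAX GAIN $r$-ST: there are two tracks, and stations on the same track must be at least $\Delta=2R/r$ apart. We call $\Delta$ the *spacing*. The unrestricted problem has $\Delta=0$.
- MAX TRACK GAIN: no track is given, and we choose one line and at most $k$ stations on it.

**Pure programs.** A *layout* is an input without its demands. A *pure program* for a layout is a circuit of binary $\max$ and $+$ gates whose inputs are the demands and real constants. It must output the optimal gain for every choice of demands. Its *size* is its number of gates. These circuits, also called tropical circuits, are a standard model of dynamic programming [7].

The circuit may depend on the layout in any way, so all geometric preprocessing is free. The algorithms of [11] are pure: they tabulate sums of demands and combine them by $(\max,+)$ recurrences. Algorithms that subtract demands, or branch on their values, are outside the model.

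### 1.1 Previous Work

Station location in general networks is NP-hard [4]. For one track, an $O(n^2)$ algorithm follows from [5], and [11] reports an $O(kn\log n)$ algorithm due to Tamir. The bounds given in [11] are $O(n^6)$ for MAX GAIN INNER and $O(n^{2r+2})$ for MAX GAIN $r$-ST. The unrestricted two-track problem is left unsolved there. The same paper reduces MAX TRACK GAIN to $O(n^4)$ single-track instances, or to $O(n^2)$ if the line must pass through a given city.

The question whether *all* settlements can be served has been studied for two crossing lines [12] and for two parallel lines. In the latter case Bhattacharya et al. [2] answer it in $O(n\log n)$ time. They scan the settlements by abscissa and remember one station per line, and our algorithm starts from this idea. Marx and Pilipczuk [14] solve maximum coverage by $k$ disks from a given set in $n^{O(\sqrt k)}$ time.

Lower bounds for pure programs have a long history [6, 7]. Closest to ours are bounds for graph problems in terms of treewidth or pathwidth, due to Korhonen [10], Kluk and Nederlof [8] and, for monotone arithmetic circuits, Komarath et al. [9]. We use the classical balanced decomposition of a circuit, with the balance measured on selected inputs as in [10]. The device of encoding a number by a small displacement of a disk is taken from Marx [13]. We know of no earlier lower bound for pure programs for station location.

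Unconditional bounds have gained interest with the recent refutations of several hypotheses on which conditional bounds were based [1, 3, 15].

### 1.2 Our Results

Throughout, $t\ge2$ and $\varepsilon>0$ are fixed.

In Sect. 2 we solve MAX GAIN by a pure program in $O(kn^t\log n)$ time. For two tracks this replaces $O(n^6)$ by $O(kn^2\log n)$ and removes the restriction on the settlements. For MAX GAIN $r$-ST we obtain $O(k^3n^2\log n)$ for every $r$.

Our main result is in Sect. 3. Pure programs need size $\Omega(kn^{t-\varepsilon})$ whenever $k_0(t,\varepsilon)\le k\le n/2$. Thus both the exponent $t$ and the factor $k$ are necessary in this model. In terms of $n$ alone, the optimal size is $n^{t+1\pm o(1)}$, which is cubic for two tracks. For MAX GAIN INNER, and for MAX GAIN $r$-ST with $r>1$, we prove the bound $\Omega(n^{2-\varepsilon})$. This is tight up to $n^{\varepsilon}\log n$ for large constant $k$.

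In Sect. 4 we show that pure programs for MAX TRACK GAIN need size $\Omega(n^{4-\varepsilon})$ for a suitable constant $k$, or $\Omega(n^{2-\varepsilon})$ if the line passes through a given city. These bounds almost equal the numbers of lines enumerated in [11].

## 2 Dynamic Programming

We treat an arbitrary spacing $\Delta\ge0$. Time is measured on a real RAM with square roots, and a point of a track is identified with its abscissa.

### 2.1 Sweeping the Settlements

Take a solution and discard the stations that serve nobody. On each track, process the stations from left to right. Slide each one to the left until it reaches the left end of a chord containing it, or is at distance $\Delta$ from its predecessor. Merge stations that coincide. No settlement is lost in this process.

Hence we need only the *candidates* $x+j\Delta$ that lie on the track, where $x$ is the left end of a chord and $0\le j<k$.

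Let $E$ consist of the abscissae of the settlements and the numbers $x+\Delta/2$ for all candidates $x$. We form a sequence of *steps*. For each $\mu\in E$ in increasing order, it contains a *visit* to every settlement with abscissa $\mu$, followed by one *switch* for every track. Its length $L$ is $O(n)$ if $\Delta=0$, and $O(kn)$ in general.

A *run* goes through the steps holding, for each track, either a candidate or the symbol $\bot$ (unused track).

- A visit to $p$ earns $d_p$ if some candidate currently held serves $p$.
- At a switch at $\mu$, the run may replace the candidate $x$ of that track by a candidate $x'$, provided $x\le\mu-\Delta/2$ and $x'\ge\mu+\Delta/2$.

The *cost* of a run is the number of candidates held initially plus the number of replacements.

**Lemma 1** *The optimal gain equals the largest earnings of a run of cost at most $k$.*

PROOF. The candidates used by such a run form a solution, whose gain is at least the earnings.

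Conversely, take an optimal solution made of candidates, and start with the leftmost station of each used track. Replace each station $x$ by its successor $x'$ at the largest $\mu\in E$ with $\mu\le(x+x')/2$. Then $x+\Delta/2\le\mu\le x'-\Delta/2$, so the replacement is legal. Since $x\le\mu<x'$, successive replacements on a track occur at increasing values of $\mu$.

A settlement is visited before this replacement exactly when its abscissa is at most $(x+x')/2$. So when it is visited, the run holds a station nearest to it on every used track. Every served settlement is therefore counted. □

### 2.2 Saving a Factor of $L$

Lemma 1 gives a program with $O(kL^{t+1})$ states. We improve it by observing that a candidate which is about to be replaced need only be known coarsely.

Pad the sequence with idle steps so that $L$ is a power of two, and halve it recursively into *blocks*. A step asks at most two questions about a candidate: whether it serves a given settlement, or whether it satisfies the two inequalities of a switch. Two candidates on a track are *$v$-equivalent* if they give the same answers in all steps of block $v$. The symbol $\bot$ forms its own class. Each question tests membership in an interval, so a block of length $\ell$ has $O(\ell)$ classes per track. These classes refine those of its two halves.

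For a set $I$ of tracks, an *$I$-run through $v$* makes at least one replacement on every track of $I$, and none on the other tracks. It has the following property.

(∗) On a track of $I$, the first and the last candidate can be changed independently within their $v$-classes, without affecting legality or earnings.

Fix the entries $Y$ held outside $I$. Let $f(X,c)$ be a table indexed by tuples $X$ of $v$-classes on $I$ and by costs $0\le c\le k$. To *advance $f$ through $(v,I,Y)$* is to compute
$$f'(X',c')=\max\{f(X,c)+\text{earnings of the run}\}.$$
The maximum is over all $X$ and $c$, and all $I$-runs through $v$ from $X$ to $X'$ with $c'-c$ replacements.

**Lemma 2** *After $O(L^t)$ preprocessing, a table can be advanced through a block of length $\ell$ in time $O(k)$ if $I=\emptyset$, and in time $O(k\ell^{|I|}\log 2\ell)$ otherwise.*

PROOF. For each block $v$, tabulate the class of every candidate. Also tabulate, for every $t$-tuple of $v$-classes, the earnings in $v$ when no replacement is made. If $v$ is not a single step, each such entry is the sum of one entry from each half. Since $t\ge2$, the total work is $\sum_\ell (L/\ell)\,O(L+\ell^t)=O(L^t)$, where $\ell$ runs over powers of two. This settles the case $I=\emptyset$. Blocks of length 1 are handled directly.

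Otherwise, let $u$ be a half of $v$ and let $J\subseteq I$. Define a table $\mathsf{push}(u,J,f)$ by doing the following for each tuple of $v$-classes on $I\setminus J$.

1. Append representatives of these classes to $Y$, obtaining $Y'$.
2. Pass from $v$-classes to $u$-classes on $J$, by taking maxima of entries of $f$.
3. Advance the resulting table through $(u,J,Y')$.
4. Give each tuple of $v$-classes on $J$ the value found for the $u$-classes containing it.

Within $v$ we may assume that runs use one fixed representative of each $v$-class. By (∗) applied to $u$, the procedure accounts exactly for the $J$-runs through $u$.

An $I$-run through $v$ is a $J$-run through the left half $u_1$ followed by a $J'$-run through the right half $u_2$, where $J\cup J'=I$. Hence, with entrywise maxima,
$$f'=\max_{J'\subseteq I}\ \mathsf{push}\Big(u_2,\,J',\max_{I\setminus J'\subseteq J\subseteq I}\mathsf{push}(u_1,J,f)\Big).$$
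Each pair of a half and a subset needs only one push. The time $T_j(\ell)$ for $|I|=j$ therefore satisfies
$$T_j(\ell)\le 2T_j(\ell/2)+O\Big(k\ell^j+\sum_{i<j}\ell^{\,j-i}\,T_i(\ell/2)\Big).$$
As $T_0=O(k)$, we get $T_1(\ell)=O(k\ell\log2\ell)$. For $j\ge2$ the additive term is $O(k\ell^j\log2\ell)$ by induction on $j$, and the contributions of the recursion levels decrease geometrically. □

**Theorem 3** *For fixed $t\ge2$,* MAX GAIN *on $t$ parallel tracks is solved by a pure program that can be built and evaluated in $O(kn^t\log n)$ time. With a spacing $\Delta>0$, the bound is $O(k^{t+1}n^t\log n)$.*

PROOF. Consider each $I$ and each of the $O(L^{t-|I|})$ choices of $Y$. Let $f(X,c)=0$ if $(X,Y)$ has exactly $c$ entries other than $\bot$, and let $f(X,c)=-\infty$ otherwise. Advance $f$ through the whole sequence. By Lemma 1, the largest entry obtained is the optimum. By Lemma 2, the total time is $O(kL^t\log L)$.

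The layout alone determines which entries equal $-\infty$, so these can be left out of the circuit. The remaining operations on demands are $\max$ and $+$. □

## 3 Parallel Tracks: A Matching Lower Bound

This section proves the following result.

**Theorem 4** *Fix $t\ge2$ and $\varepsilon>0$. There is a constant $k_0$ such that the following holds for all large $n$ and all $k_0\le k\le n/2$. On some layout with $t$ equally spaced parallel tracks and $n$ settlements, every pure program for* MAX GAIN *has size $\Omega(kn^{t-\varepsilon})$.*

*The bound $\Omega(n^{t-\varepsilon})$ holds even if all settlements must lie between the outer tracks, with or without a spacing $2R/r$ for fixed $r>1$.*

We will force the stations into a long grid with one row per track. Some gate of the program must cut the grid into two large parts. A lengthwise cut crosses many columns, and is too expensive. A crosswise cut must remember one number of size almost $n$ for each track. Finally, the two ends of the grid compete for spare stations. This joins them by one more connection, and cutting it costs the factor $k$.

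### 3.1 Exchanging Parts of Solutions

The next lemma applies to all variants of the problem. Let $\Omega$ be a finite set, and fix a set of $\kappa\ge1$ *nodes*. Suppose that each $\omega\in\Omega$ comes with a servable set $F(\omega)$. Suppose also that $2\kappa$ distinct settlements of $F(\omega)$ are designated as the *marks of $\omega$*, a first and a second one for each node.

A *pattern* is a subset of the $2\kappa$ mark indices. With respect to a pattern, a node is *in* if both of its indices belong to the pattern, *out* if neither does, and *split* otherwise.

**Lemma 5** *If the layout has a pure program of size $G$, then $\Omega$ can be partitioned into at most $4^\kappa G$ groups, each with a pattern $J$, such that:*

1. *At most $2\kappa/3$ nodes are in, and at most $2\kappa/3$ are out.*
2. *For all $\omega,\omega'$ in the group there are servable sets $H,H'$ with*
$$\mathbf 1_H+\mathbf 1_{H'}\ \ge\ \mathbf 1_{F(\omega)}+\mathbf 1_{F(\omega')}.\tag{1}$$
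*The set $H$ contains the marks of $\omega$ with index in $J$ and the marks of $\omega'$ with index outside $J$. The same holds for $H'$ with $\omega$ and $\omega'$ interchanged.*

PROOF. We may replace every constant by 0. To see this, multiply the demands by $\lambda$, divide the output by $\lambda$, and let $\lambda\to\infty$.

A *derivation* is a tree obtained by unfolding the circuit from its output, keeping one argument of each $\max$ gate and both arguments of each $+$ gate. The output is the maximum, over all derivations, of the sum of the leaves.

No demand $d_p$ occurs twice in a derivation, since the optimum is at most 1 when $d=\mathbf 1_{\{p\}}$. The set $P$ of settlements occurring in a derivation is servable, as the choice $d=\mathbf 1_P$ shows. The choice $d=\mathbf 1_{F(\omega)}$ shows that some derivation contains all of $F(\omega)$. Fix such a derivation for each $\omega$.

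Descend from its root, always to a child with the most marks of $\omega$ below it, until at most two thirds of the marks remain. More than one third remain at that point. Let $A$ be the set of settlements in the subtree reached, and $B$ the set of those in the rest of the derivation. Group $\omega$ by the gate reached and by the pattern of its marks in $A$. This gives at most $4^\kappa G$ groups, and they satisfy the first claim.

If $\omega$ and $\omega'$ reach the same gate, we can exchange their subtrees and obtain two new derivations. So $H=A\cup B'$ and $H'=A'\cup B$ are disjoint unions and are servable. They satisfy the second claim. □

### 3.2 A Grid of Stations

Write $[C]=\{0,\dots,C-1\}$. The construction has integer parameters $s\ge1$, $C\ge2$ and $0\le e\le s$. Put
$$M=3(t+5)s+1,\qquad Z=C^{s+2},\qquad K=C^e-1.$$
The nodes are the pairs $(i,j)$ with row $i\in[t]$ and column $1\le j\le M-1$, together with two *terminals* $\mathsf a=(1,0)$ and $\mathsf b=(1,M)$. Thus $\kappa=t(M-1)+2$. We assume $k\ge\kappa+K$.

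Each node takes a value in $[Z]$, written with $s+2$ digits in base $C$. Let $\mathrm{top}(z)\in\{0,\dots,K\}$ be the number formed by the $e$ leading digits of $z$.

**The family $\Omega$.** An element $\omega$ consists of arbitrary digits $\gamma_j\in[C]$ and $w_{i,j}\in[C]$, for $i\in[t]$ and $j$ taken modulo $M$. It gives node $(i,j)$ the value $z_{i,j}$ whose digits, most significant first, are
$$c_{i,j},\ w_{i,j},\ w_{i,j+1},\ \dots,\ w_{i,j+s}.\tag{2}$$
Here $c_{i,j}=\gamma_j$ for even $i$, and $c_{i,j}=C-1-\gamma_j$ for odd $i$. Note that $z_{\mathsf a}=z_{\mathsf b}$.

**Tracks and sites.** Let $R=1$, and let track $i$ be a long segment at height $6i/5$. Choose $0<\delta\le10^{-3}$, and put $\rho=\delta/(3M)$ and $\eta=\rho/(2Z)$. Value $\alpha\in[Z]$ of node $u=(i,j)$ is represented by the *site*
$$\sigma_u(\alpha)=\big((2-\rho)j+\alpha\eta,\ 6i/5\big).$$
The *window* of $u$ is the part of track $i$ within $\delta$ of abscissa $(2+\rho)j$. It contains all sites of $u$, and it lies within $2\delta$ of the grid point $(2j,6i/5)$.

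**Settlements.** There are six kinds. Marks, clauses and links carry a *condition* on the values of the nodes. The word "above" is to be read as "below" for nodes on the highest track.

- *Guards.* Node $(i,j)$ has two guards on its track, at abscissae $(2+\rho)j\pm(1-\delta)$. There are also $k-\kappa-K$ *isolated* guards on track 0, each at distance more than 2 from every other settlement.
- *Marks.* For each site $\sigma_u(\alpha)$, take the two points $11/61$ above it and $60/61$ to its right and left. Their conditions are "$u\ge\alpha$" and "$u\le\alpha$", respectively.
- *Horizontal clauses.* Let $v$ be the right neighbour of $u$. The clause "$u\ge\alpha$ or $v\le\beta$" is the point above the track at distance 1 from both $\sigma_u(\alpha)$ and $\sigma_v(\beta)$. We include it whenever $\alpha<Z$ and $(\alpha,\beta)=(z_u+1,z_v)$ for some $\omega\in\Omega$.
- *Vertical clauses.* Let $v$ be the upper neighbour of $u$. The clause "$u\le\alpha$ or $v\le\beta$" is the left one of the two points at distance 1 from both $\sigma_u(\alpha)$ and $\sigma_v(\beta)$. We include it whenever $\alpha+1$ and $\beta+1$ are multiples of $Z/C$. These clauses bound leading digits.
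- *Links.* For $1\le m\le K$, put $\alpha_m=mZ/(K+1)$. The point $\sigma_{\mathsf a}(\alpha_m-1)+(-\sqrt{24}/5,-1/5)$ has the condition "$\mathsf a\le\alpha_m-1$". The point $\sigma_{\mathsf b}(\alpha_m)+(\sqrt{24}/5,-1/5)$ has the condition "$\mathsf b\ge\alpha_m$".
- *Partners.* Each link has the form $(\xi,1)$. Its partner is the settlement $(\xi,-1)$, and its *foot* is the point $(\xi,0)$ of track 0.

By (2), two horizontal neighbours have at most $C^{s+4}$ clauses. Apart from the isolated guards, the number of settlements is therefore at most
$$\kappa\,(2+2Z+C^{s+4}+C^2)+4K\ \le\ 2\kappa C^{s+4}.\tag{3}$$
Under any assignment $y$ of values to the nodes, the number of links whose condition is false equals
$$\mathrm{top}(y_{\mathsf a})+K-\mathrm{top}(y_{\mathsf b}).\tag{4}$$

**Fact 6** *(i) A station in the window of $u$ serves a mark, clause or link exactly in the following two cases. Either its condition contains "$u\ge\alpha$" and the station is not left of $\sigma_u(\alpha)$, or its condition contains "$u\le\alpha$" and the station is not right of $\sigma_u(\alpha)$.*

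*(ii) A partner can be served only from the foot of its link. A station there serves this link and this partner and nothing else.*

PROOF. Suppose the condition of $p$ contains "$u\ge\alpha$". Then $p$ is at distance 1 from $\sigma_u(\alpha)$ and more than $3/4$ to its right. So this site is the left end of the chord of $p$, and the chord extends past the right end of the window. The case "$u\le\alpha$" is symmetric.

We next check that no other window can serve $p$.

- The two sites of a horizontal clause are between $2-3\rho/2$ and $2-\rho/2$ apart. So the clause exists and lies within $\sqrt{3\rho/2}$ of the track. Marks and horizontal clauses are thus less than $1/5$ from their own track, and more than 1 from the other tracks. Their horizontal distance from any other window on their own track is at least $2-4\delta-60/61>1$.
- A vertical clause lies within $1/100$ of a point $(2j-4/5,\,6i/5+3/5)$. This point is more than $1.3$ from every grid point except those of the two nodes concerned.
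- A link is more than 2 from every window except that of its terminal.

For (ii), links and partners are at distance exactly 1 from track 0, and partners are farther from the other tracks. Distinct links have distinct abscissae. Any other settlement within horizontal distance 1 of a foot is a guard or mark of a terminal, and has height more than 1. □

**Lemma 7** *A servable set $H$ that contains all guards contains at most $K$ partners. If it also contains $K$ partners and all links, then some assignment $y$ satisfies every mark and clause in $H$ and has $\mathrm{top}(y_{\mathsf a})\le\mathrm{top}(y_{\mathsf b})$.*

PROOF. Take a solution serving $H$. The isolated guards use $k-\kappa-K$ stations, which serve nothing else. The other $2\kappa$ guards can be served only from their own tracks. Any three consecutive ones span a distance $2+\rho$, so a station serves at most two of them. They therefore need at least $\kappa$ stations. By Fact 6(ii), at most $K$ partners are served.

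If $K$ partners are served, exactly $\kappa$ stations serve these guards, in disjoint consecutive pairs. Going from left to right, each pair must be the two guards of one node. So there is one station in each window, and $K$ stations are at feet.

Let $y_u$ be the value of a site of $u$ nearest to the station in its window. By Fact 6(i), $y$ satisfies the condition of every mark, clause or link served from a window. This includes all marks and clauses in $H$, and all but at most $K$ links. The inequality follows from (4). □

For $\omega\in\Omega$, place stations at the sites $\sigma_u(z_u)$, at the isolated guards, and at the feet of the links whose conditions are false under $z$. Since $z_{\mathsf a}=z_{\mathsf b}$, (4) shows that there are exactly $K$ such links. Hence we have used $k$ stations.

Let $F(\omega)$ be the set they serve. It contains all guards, all links, $K$ partners, and every mark and clause satisfied by $z$. The two marks of $\omega$ at node $u$ are "$u\ge z_u$" and "$u\le z_u$".

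### 3.3 Every Group Is Small

Apply Lemma 5 and fix a group. Call two nodes *separated* unless both are in or both are out.

**Lemma 8** *Let $\omega$ and $\omega'$ belong to the group.*

*(a) If two vertical neighbours in column $j$ are separated, then $\gamma_j=\gamma'_j$.*

*(b) If $(i,j)$ and $(i,j+1)$ are separated, and $\omega,\omega'$ agree on $\gamma_j$, $\gamma_{j+1}$ and $w_{i,j}$, then they agree on $w_{i,j+1},\dots,w_{i,j+s}$.*

*(c) If the terminals are separated, then $\mathrm{top}(z_{\mathsf a})=\mathrm{top}(z'_{\mathsf a})$.*

PROOF. Take $H$ and $H'$ from Lemma 5. By (1), both contain $F(\omega)\cap F(\omega')$, and in particular all guards and links. Again by (1), their numbers of partners add up to at least $2K$. Lemma 7 then shows that each has exactly $K$ partners, and provides assignments $y$ and $y'$. Every clause satisfied by both $z$ and $z'$ is satisfied by both $y$ and $y'$.

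The marks give the following information about a node $u$.

- If $u$ is in, then $y_u=z_u$ and $y'_u=z'_u$.
- If $u$ is out, then $y_u=z'_u$ and $y'_u=z_u$.
- If $u$ is split, then one of $H,H'$ forces $z_u\le z'_u$ and the other forces $z'_u\le z_u$. So $z_u=z'_u$.

All three claims follow at once if one of the two nodes concerned is split. Otherwise one of the two nodes $u,v$ is in and the other is out. On $(u,v)$, the assignments $y$ and $y'$ then take the values $(z_u,z'_v)$ and $(z'_u,z_v)$, in some order.

(a) Suppose $\gamma_j\ne\gamma'_j$. Interchanging $\omega$ and $\omega'$ if necessary, the leading digits satisfy $c_u<c'_u$, and hence $c_v>c'_v$. Consider the vertical clause stating that the leading digit of $u$ is at most $c_u$ or that of $v$ is at most $c'_v$. Both $z$ and $z'$ satisfy it, but $(z'_u,z_v)$ does not. This is a contradiction.

(b) Let $u=(i,j)$ and $v=(i,j+1)$. Suppose the two strings of $s$ digits differ, and say that the string of $\omega$ is lexicographically smaller. By (2), $z_u<z'_u$ and $z_v<z'_v$. Both $z$ and $z'$ satisfy the clause "$u\ge z_u+1$ or $v\le z_v$", but $(z_u,z'_v)$ does not. This is again a contradiction.

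(c) Lemma 7 gives $\mathrm{top}(z_{\mathsf a})\le\mathrm{top}(z'_{\mathsf b})$ and $\mathrm{top}(z'_{\mathsf a})\le\mathrm{top}(z_{\mathsf b})$. Now use $z_{\mathsf a}=z_{\mathsf b}$ and $z'_{\mathsf a}=z'_{\mathsf b}$. □

**Lemma 9** *Every group has at most $|\Omega|/C^{ts+e}$ elements.*

PROOF. It suffices to find at least $ts+e$ digits of $\omega$ that, within the group, are determined by the remaining digits.

Call a column $j\in\{1,\dots,M-1\}$ an *in-column* if all its nodes are in, an *out-column* if all are out, and *mixed* otherwise. A mixed column contains separated vertical neighbours. If at least $(t+1)s$ columns are mixed, we are done by Lemma 8(a).

So assume that fewer are mixed. At least $\kappa/3$ nodes are not in, and they meet at least $(\kappa/3-2)/t\ge(t+5)s-1$ columns. Discard the mixed columns and the $2s-2$ columns outside the range $[s,M-s]$. At least $2s+2$ out-columns remain in this range. By the same argument the range contains at least $2s+2$ in-columns.

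The *span* of the pair $(i,j),(i,j+1)$ consists of the digits $w_{i,j},\dots,w_{i,j+s}$. By Lemma 8(b), separated pairs with disjoint spans supply $s$ determined digits each. There are two cases.

*The terminals are separated.* Choose an in-column and an out-column in the range. Between them every row has a separated pair, whose span has indices in $[s,M-1]$. These pairs supply $ts$ digits. Lemma 8(c) supplies the first $e$ digits of the list $\gamma_0,w_{1,0},w_{1,1},\dots$, and these lie outside the chosen spans.

*The terminals are not separated.* By symmetry, suppose both are in. Choose an in-column $j_0$ in the range. At least $s+1$ out-columns of the range lie on one side of $j_0$. Among them let $j_1$ be the nearest to $j_0$ and $j_2$ the farthest, so that $|j_1-j_2|\ge s$.

In every row, choose a separated pair between columns $j_0$ and $j_1$. In row 1, choose a second separated pair between column $j_2$ and the terminal on that side. If that side is the right, the two spans in row 1 have indices in $[s,j_1+s-1]$ and $[j_2,M+s-1]$. If it is the left, they have indices in $[j_1,M-1]$ and $[0,j_2+s-1]$. In both cases they are disjoint modulo $M$. We obtain $(t+1)s\ge ts+e$ digits. □

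PROOF OF THEOREM 4. By Lemmas 5 and 9, every pure program for the layout has size at least $C^{ts+e}/4^\kappa$.

Choose a constant $s$ with $4(t+1)/(s+4)\le\varepsilon$, and put $k_0=\kappa$. Let $C$ be the largest integer with $4\kappa C^{s+4}\le n$. Let $e\le s$ be the largest integer with $C^e-1\le k-\kappa$. By (3) and $k\le n/2$, the layout has at most $n$ settlements. Adding further settlements cannot make programs smaller, because their demands can be set to 0.

If $e<s$, then $C^{e+1}>k-\kappa+1=\Omega(k)$. If $e=s$, then $C^{e+4}=\Omega(n)=\Omega(k)$. In both cases $C^e=\Omega(k/C^4)$, and so the size is
$$\Omega\big(kC^{ts-4}\big)=\Omega\big(k\,n^{\,t-4(t+1)/(s+4)}\big)=\Omega(kn^{t-\varepsilon}).$$

For the second statement take $e=0$, which gives the bound $\Omega(C^{ts})=\Omega(n^{t-\varepsilon})$. There are then no links or partners, and all settlements lie in the closed strip between the outer tracks. In the solutions defining the sets $F(\omega)$, stations on a track are at least $2-2\rho$ apart. This exceeds $2/r$ when $\delta$ is small. A spacing only shrinks the family of servable sets, so Lemma 7 remains valid.

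Finally, the construction survives small perturbations. Increase $R$ slightly and then move the settlements by much smaller amounts. Our solutions still serve the sets $F(\omega)$, and by compactness no unservable set becomes servable. In particular, the guards can be moved into the open strip. □

## 4 Choosing the Track

Lemma 5 also limits what can be saved on the enumeration of lines in [11, Theorem 14]. We now use collinearity to tie the stations together.

**Theorem 10** *For every $\varepsilon>0$ there is a constant $k$ such that, for all large $n$, pure programs for* MAX TRACK GAIN *need size $\Omega(n^{4-\varepsilon})$ on some layout with $n$ settlements. If the line must pass through a given point, they need size $\Omega(n^{2-\varepsilon})$.*

PROOF. Let $s\ge6$ be even, with $8/s\le\varepsilon$. Let $S_1,\dots,S_k$ be all subsets of $[s]$ of size $s/2$, so that $k\ge20$. For an integer $C\ge2$, put $q=2(k+1)C$.

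There are $\kappa=2k$ nodes. Node $(j,1)$ *holds* the positions in $S_j$, and node $(j,2)$ holds the other positions of $[s]$. An element $\omega\in\Omega$ consists of numbers $a_i,b_i\in[C]$ for $i\in[s]$. It gives node $(j,m)$ the value
$$z_{j,m}=\sum_{i\text{ held by }(j,m)}(a_i+jb_i)\,q^i .$$
All digits are less than $q/2$, and $z_{j,1}+z_{j,2}$ is an affine function of $j$.

*The layout.* Let $R=1$, $P_j=(5j,0)$, $e_1=(1,1)/\sqrt2$, $e_2=(-1,1)/\sqrt2$ and $\theta=1/20$. Let $\eta>0$ be small enough in terms of $s$ and $C$. For each possible value $\alpha$ of node $(j,m)$, create the two settlements
$$P_j+\big(\eta(\alpha-\theta)+1\big)e_m\qquad\text{and}\qquad P_j+\big(\eta(\alpha+\theta)-1\big)e_m .$$
A station $P_j+\eta(\xi_1e_1+\xi_2e_2)$ that serves the first has $\xi_m\ge\alpha-\theta$. One that serves the second has $\xi_m\le\alpha+\theta$. There are at most $4kq^{s/2}=O(C^{s/2})$ settlements.

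The marks of $\omega$ are the settlements created for the values $z_{j,m}$, and $F(\omega)$ is the set of these marks. This set is servable. Indeed, the points $\big(5j,\ \eta(z_{j,1}+z_{j,2})/\sqrt2\big)$ lie on a line of slope $O(\eta)$. This line passes within $O(\eta^2)$ of $P_j+\eta(z_{j,1}e_1+z_{j,2}e_2)$. A station there is at distance $1-\eta\theta+O(\eta^2)<1$ from each of the four marks near $P_j$.

*The groups.* Let $\omega,\omega'$ lie in one group of Lemma 5. The sets $H$ and $H'$ each need a station near every $P_j$, so they have exactly one there. As before, $z_u=z'_u$ at every split node, because the values are integers and $2\theta<1$.

Put $y_u=z_u$ if $u$ is not out, and $y_u=z'_u$ if $u$ is not in. The stations serving $H$ have coordinates $\xi_m$ within $\theta$ of $y_{j,m}$. They are collinear, so the integers $h_j=y_{j,1}+y_{j,2}$ satisfy
$$|h_{j-1}-2h_j+h_{j+1}|\le8\theta+O(\eta)<1 .$$
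These second differences therefore vanish. The second differences of the individual digits have absolute value less than $q$, so they vanish too. Thus digit $i$ of $h_j$ is an affine function of $j$.

Suppose that, among the $k$ nodes holding position $i$, at least two are not out and at least two are not in. Then this affine function agrees twice with $a_i+jb_i$ and twice with $a'_i+jb'_i$. Hence $(a_i,b_i)=(a'_i,b'_i)$.

For every other position, either all but at most one of its holders are in, or all but at most one are out. There is at most one position of each of these two types. To see this, note that any two positions are together held by
$$2k\Big(1-\frac{(s/2)(s/2-1)}{s(s-1)}\Big)>\frac{3k}{2}$$
nodes, counting the nodes that hold at least one of them. Two positions of the same type would make more than $3k/2-2>2\kappa/3$ nodes in, or that many out, contrary to Lemma 5.

So a group has at most $C^4$ of the $C^{2s}$ elements of $\Omega$. Take $C=\Theta(n^{2/s})$ and pad the layout to $n$ settlements. The size is then at least $C^{2s-4}/4^\kappa=\Omega(n^{4-8/s})$.

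If the line must pass through the origin, restrict $\Omega$ to $a_i=0$ for all $i$. The lines used above then pass through the origin. A group has at most $C^2$ of the $C^s$ elements, which gives size $\Omega(n^{2-4/s})$. □

## 5 Open Problems

- Our lower bounds concern pure programs only. Can subtraction, or branching on the demands, improve Theorem 3 by a polynomial factor?
- The proof that the factor $k$ is necessary uses two tracks and settlements outside the strip. Is this factor also necessary for one track, or for MAX GAIN INNER?
- Theorem 4 does not cover MAX GAIN 1-ST. Does this problem have subquadratic pure programs for constant $k$?
- For MAX TRACK GAIN with constant $k$, a factor of about $n$ separates Theorem 10 from the algorithm of [11]. What is the right exponent?
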